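\documentclass[final,5p,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A square-root law for the fuel saved by on--off control under bounded perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control-off phases have been added to sliding mode control in order to save fuel. We determine how much fuel any such design can save in the long run, compared with the best linear feedback of unrestricted amplitude. The plant is any stabilizable linear time-invariant system with one actuator and $d$ amplitude-bounded perturbations. With measured state, the largest saving factor over all plants and all causal on--off controllers with worst-case duty cycle at least $\delta$ is $\sqrt{\min\{d,\ln(e/\delta)\}}$, up to absolute constants. A three-level relay acting on undamped oscillators attains this order. The main step is a lower bound for every causal controller that keeps state and input bounded: the worst-case mean of fuel plus absolute error is at least an absolute constant times the optimal $H_\infty$ gain. The constant is very small, but it is independent of the plant order, the number of perturbations and the actuator size. This bound also holds for noisy output feedback, under the standard assumptions of $H_\infty$ control.
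\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Sliding mode control (SMC) rejects bounded perturbations by switching the actuator \cite{utkin}. A two-level relay, such as the sub-optimal algorithm \cite{bfu}, is never off and consumes fuel at the full rate. Ruderman, Pisano and Usai \cite{rpu} therefore gave this algorithm a third level, $u=0$. They tuned its thresholds by comparing upper bounds on the control-on time of a perturbed double integrator during convergence. Consumption after convergence was left aside, although the experiments in \cite{rud} show the advantage over a two-level relay continuing to grow there.

Under a persistent perturbation, this later consumption dominates. Moreover, the two-level relay is an easy benchmark. A linear feedback can also drive an on--off actuator through a pulse modulator, at almost no extra fuel. The question is thus how much a nonlinear choice of the off-phases can save over the best linear design.

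Fuel-optimal control without perturbations is classical \cite{athans} and underlies maximum hands-off control \cite{nqn}. A robust optimal control version is studied in \cite{gk}. The quadratic energy needed against a bounded perturbation known in advance is estimated in \cite{pbdo}. Nonlinear feedback cannot improve the optimal $L^2$-induced gain \cite{kp}, whereas it can improve the peak-to-peak gain \cite{ds,sto}. None of these results compares nonlinear and linear feedback in terms of fuel. Mean-square estimates alone cannot do so, because rare large pulses have a large mean square and consume little fuel.

We find the exact order of the possible saving for all stabilizable single-input linear plants with measured state. Saving a large factor $S$ requires of the order of $S^2$ independent perturbations, and a duty cycle exponentially small in $S^2$. For suitable plants these two resources suffice, and a relay with off-phases beats every linear controller by an unbounded factor. With one perturbation, as in \cite{rpu}, the factor is bounded by an absolute constant, whatever linear actuator dynamics, flexible modes or unstable poles are present. To our knowledge, neither this law nor the underlying $H_\infty$ lower bound on fuel has been published. Both concern long-run averages and not the fuel of a single transient.

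Several ideas in the proofs are borrowed. The time scale of the worst perturbation comes from Bonsall's theorem on Hankel operators \cite{bon,treil}. Bounded signals are extracted from Gaussian ones by a correlation inequality, as in Gluskin's work \cite{glu}. Mutual information is bounded through covering numbers as in \cite{yb}; see \cite{md,pt} for information bounds in stochastic control. The Gaussian signs in Section \ref{sec:4} are those of the little Grothendieck theorem \cite{pis}. The example rests on the Sidon property of lacunary frequencies \cite{rudin}.

Section \ref{sec:2} introduces the setting, the cited tools and the problem. Section \ref{sec:3} states the main results and proves the $H_\infty$ bound. Section \ref{sec:4} limits the saving in terms of the duty cycle. Section \ref{sec:5} gives the examples which show sharpness, and Section \ref{sec:6} concludes.

\section{Preliminaries}
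\label{sec:2}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+bu+Ew,\qquad \sigma=c^Tx,\qquad x(0)=0,
\end{equation}
with $x\in\R^n$, scalar $u$ and $\sigma$, and $(A,b)$ stabilizable. The perturbation $w(t)\in\R^d$ is measurable and satisfies $|w_j|\le1$ for all $j$. Physical bounds are absorbed in the columns $E_j$ of $E$, and the weight of the error in $c$. We consider two information patterns.
\begin{itemize}
\item[(i)] The state is measured.
\item[(ii)] Only $y=Cx+Dw$ is measured, where $DD^T=I$, $ED^T=0$, $(A,E)$ is stabilizable and $(C,A)$ is detectable. Here $w$ includes the sensor noise.
\end{itemize}

A \emph{controller} is a map $w\mapsto u$ that is Borel in the topology of $L^1_{\rm loc}$ and causal. Under (i), causal means that $u|_{[0,t]}$ depends only on $w|_{[0,t]}$. Under (ii), it depends only on $y^0|_{[0,t]}$, where $y^0$ is the measurement that $w$ would produce with $u=0$. The response to $u$ can be subtracted from $y$, so this covers well-posed deterministic feedback with arbitrary switching and memory.

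A controller is \emph{admissible} if $x$ and $u$ are bounded uniformly in $t$ and $w$. It is \emph{on--off} if, in addition, $u\in\{-U,0,U\}$ for some $U>0$. Its cost is
\begin{equation}\label{eq:cost}
J=\limsup_{T\to\infty}\,\sup_w\frac1T\int_0^T\bigl(|u|+|\sigma|\bigr)dt .
\end{equation}
For $c=0$ this is the worst-case fuel rate, and $J/U$ is the worst-case \emph{duty cycle} of an on--off controller.

Let $\Jl$ be the infimum of \eqref{eq:cost} over finite-dimensional, internally stabilizing, linear time-invariant feedbacks of the measured signal. No amplitude limit is imposed on them. Let $\gamma$ be the infimum, over the same feedbacks, of the $H_\infty$ norm from $w$ to $(u,\sigma)$.

Signals are extended by zero to $t<0$, and $|\cdot|$ is the Euclidean norm. A \emph{filter} is a real constant matrix plus convolution with a real kernel in $L^1(\R)$; it need not be causal. We write $G^*$ for its adjoint and $\|G\|_\infty$ for the peak of its frequency response. The following results will be used.

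(T1) \emph{Hankel operators.} Let $R$ be a filter with one output, and let $\rho(t)$ be its kernel at time $-t$. On $L^2(0,\infty)$ put
\[
(\Gamma\varphi)(s)=\int_0^\infty\rho(s+t)\varphi(t)\,dt .
\]
Nehari's theorem \cite{zdg} gives $\|\Gamma\|=\inf_Q\|R+Q\|_\infty$ over stable proper real rational $Q$. It extends from rational $R$ to all filters by density. The operator $\Gamma^T$ with kernel $\rho^T$ has the same norm and acts on scalar functions. It satisfies
\begin{equation}\label{eq:rkt}
\|\Gamma\|\le2\sqrt e\sup_{\re\lambda>0}\sqrt{2\re\lambda}\,\bigl\|\Gamma^Te^{-\lambda t}\bigr\|_2 .
\end{equation}
This is \cite[Theorem 1.1]{treil}: the Laguerre basis turns $\Gamma^T$ into a Hankel matrix with vector entries, and exponentials into reproducing kernels.

(T2) \emph{Gaussian correlation} \cite{roy}. A centered Gaussian measure satisfies $\Pb(\mathcal A\cap\mathcal B)\ge\Pb(\mathcal A)\Pb(\mathcal B)$ for all closed symmetric convex sets.

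(T3) \emph{Covering} \cite[Theorem 2.7.5]{vw}. There is an absolute constant $K_*$ such that the monotone functions $[0,L]\to[0,V]$ are covered by at most $\exp(K_*V/\eta)$ balls of radius $\eta\sqrt L$ in $L^2(0,L)$.

\subsection*{Problem under consideration}

Take pattern (i) and $c=0$. For $d\ge1$ and $0<\delta\le1$, define the \emph{saving factor}
\begin{equation}\label{eq:S}
S(d,\delta)=\sup\,\Jl/J .
\end{equation}
The supremum runs over all plants \eqref{eq:plant} of any order with $d$ perturbations, all amplitudes $U$, and all on--off controllers with $J/U\ge\delta$. We want to determine
\begin{itemize}
\item[(a)] the order of $S(d,\delta)$ in both arguments;
\item[(b)] a computable lower bound on \eqref{eq:cost} for every admissible controller, also with error weight and sensor noise, whose quality does not deteriorate with the plant order.
\end{itemize}

\section{Limits of energy saving}
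\label{sec:3}

\subsection{Main results}

\begin{thm}\label{thm:law}
There are absolute constants $K_1,K_2>0$ such that, for all $d\ge1$ and $0<\delta\le1$,
\[
K_1\le\frac{S(d,\delta)}{\sqrt{\min\{d,\ \ln(e/\delta)\}}}\le K_2 .
\]
\end{thm}

\begin{thm}\label{thm:hinf}
There is an absolute constant $K_0$ with the following property. For every plant \eqref{eq:plant}, under (i) or (ii), every admissible controller satisfies
\begin{equation}\label{eq:main}
J\ge\gamma/K_0 .
\end{equation}
This remains true if the supremum in \eqref{eq:cost} is restricted to perturbations with $|w(t)|\le1$. Conversely, $\Jl\le\sqrt{2d}\,\gamma$. If $U>4n\sqrt d\,\gamma$, then the infimum of $J$ over on--off controllers of amplitude $U$ is also at most $\sqrt{2d}\,\gamma$.
\end{thm}

Thus, for fixed $d$ and a sufficiently large actuator, an $H_\infty$ computation gives the least cost over all nonlinear controllers up to a constant.

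Sections \ref{sec:red}--\ref{sec:info} prove \eqref{eq:main}. The idea is that causality forces the closed-loop signals to carry information about the perturbation at a definite rate in some frequency band. Signals with small mean absolute value cannot carry that much, however their pulses are placed. Section \ref{sec:relay} proves the converse. The proof of Theorem \ref{thm:law} is completed in Section \ref{sec:end}.

\subsection{Reduction to a Hankel operator}
\label{sec:red}

Fix an admissible controller. Let $\bar J$ be any number larger than its cost over the perturbations with $|w(t)|\le1$; only these are used in the proof. Choose $\varepsilon>0$ with $\varepsilon\sup|x|\le\bar J$, and put
\begin{equation}\label{eq:z}
z=(u,\ \sigma,\ \varepsilon x).
\end{equation}
For all large $T$ and all such $w$,
\begin{equation}\label{eq:mean}
\int_0^T(|u|+|\sigma|)\,dt\le\bar JT,\qquad \int_0^T|z|\,dt\le2\bar JT .
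\end{equation}

Let $X$ and, under (ii), $Y$ be the stabilizing solutions of
\begin{align*}
A^TX+XA-Xbb^TX+cc^T+\varepsilon^2I&=0,\\
AY+YA^T-YC^TCY+EE^T&=0 .
\end{align*}
Under (i), set $\hat x=x$ and $\nu=w$. Under (ii), set $\hat x(0)=0$ and
\[
\dot{\hat x}=A\hat x+bu+YC^T\nu,\qquad \nu=y-C\hat x .
\]
With $v=u+b^TX\hat x$, the standard normalized parametrization \cite{zdg} reads
\begin{equation}\label{eq:youla}
\begin{aligned}
z&=Gw+Nv, & N^*N&=1,\\
\nu&=Mw, & MM^*&=I,
\end{aligned}
\end{equation}
where $G,N,M$ are stable and rational.

The signal $v$ is bounded, and $v|_{[0,t]}$ depends only on $\nu|_{[0,t]}$. Under (i) this is clear. Under (ii), $y^0=C\hat x^0+\nu$, where $\hat x^0$ solves the filter equation without the term $bu$. So $y^0$, then $u$, and then $\hat x$ are causal functions of $\nu$.

Every law $v=Q\nu$ with stable proper rational $Q$ is a stabilizing linear controller. We also use the following fact from \cite{dgkf,zdg}. If a stabilizing linear controller gives an $H_\infty$ norm below some level from $w$ to \eqref{eq:z}, then so does a static state feedback under (i), even when the first controller uses $w$. Under (ii), so does a strictly proper controller of order $n$. In particular,
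\begin{equation}\label{eq:match}
\gamma\le\inf_Q\|G+NQM\|_\infty .
\end{equation}

Next we need a filter $P$ and a time $t_0\ge0$ such that
\begin{equation}\label{eq:P}
MP=I,\qquad\|P\|_\infty\le2,
\end{equation}
and the kernel of $P$ vanishes for $t<-t_0$. Under (i), take $P=I$.

Under (ii), choose $F$ with $A+EF$ Hurwitz. Replacing $F$ by $(I-D^TD)F$, we may assume $DF=0$. The error $\tilde x=x-\hat x$ obeys $\dot{\tilde x}=A\tilde x+Ew-YC^T\nu$ and $\nu=C\tilde x+Dw$. Hence
\[
w=F\tilde x+D^T(\nu-C\tilde x),\quad \dot{\tilde x}=(A+EF)\tilde x-YC^T\nu
\]
defines a stable right inverse $M^+$ of $M$. Let $P_0$ be $M^*$ with its kernel set to zero for $t<-t_0$. Then $P=P_0+M^+(I-MP_0)$ is a right inverse of $M$ with the required support. It tends to $M^*$ as $t_0\to\infty$, which gives \eqref{eq:P}.

Put $R=N^*GP$, and let $\Gamma$ be its Hankel operator. We have
\begin{multline*}
G+NQM=(I-NN^*)G\\+NN^*G(I-PM)+N(R+Q)M .
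\end{multline*}
By \eqref{eq:match} and (T1),
\begin{equation}\label{eq:three}
\gamma\le\|(I-NN^*)G\|_\infty+\|G(I-PM)\|_\infty+\|\Gamma\| .
\end{equation}
Harmonic perturbations control the first two terms.

\begin{lem}\label{lem:harm}
We have $\|(I-NN^*)G\|_\infty\le4\bar J$ and $\|G(I-PM)\|_\infty\le16\bar J$.
\end{lem}

\begin{proof}
Fix $\omega\ne0$ and a complex unit vector $a$. For a bounded signal $f$, let $[f]=T^{-1}\int_0^Tf e^{-i\omega t}dt$. Every filter $H$ satisfies $[Hf]=H(i\omega)[f]+o(1)$ as $T\to\infty$.

Take $w=\re(ae^{i\omega t})$, so that $[w]\to a/2$. By \eqref{eq:youla}, $(I-NN^*)z=(I-NN^*)Gw$. At each frequency, $I-NN^*$ is an orthogonal projection. Since $|[z]|\le2\bar J$, the first bound follows.

Now let $\chi$ vanish up to time $t_0$, rise linearly to $1$ and stay there. Take
\[
w=\tfrac14(I-PM)\re(\chi ae^{i\omega t}).
\]
This signal vanishes for $t<0$. Since $\|I-PM\|_\infty\le3$ and the kernel is integrable, $|w|\le1$ if the ramp is slow enough. Both $w$ and $-w$ give $\nu=0$, and hence the same $v$. So $Gw$ is half the difference of two closed-loop outputs, and $|[Gw]|\le2\bar J$. As $[w]\to\frac18(I-PM)(i\omega)a$, the second bound follows.
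\end{proof}

It remains to bound $\|\Gamma\|$, which we may assume to be positive.

\subsection{Construction of the perturbation}

\emph{The pulse shape.} Write
\[
e^{-\lambda t}=\int_0^\infty\alpha\,t^2e^{-(\lambda+\alpha)t}\,d\alpha ,
\]
and note that $\int_0^\infty\alpha(1+\alpha)^{-5/2}d\alpha=\frac43$. Since $2\sqrt e\cdot\sqrt2\cdot\frac43<7$, inequality \eqref{eq:rkt} yields a $\lambda$ with
\[
(\re\lambda)^{5/2}\,\|\Gamma^T(t^2e^{-\lambda t})\|_2\ge\|\Gamma\|/7 .
\]
A change of the time unit preserves \eqref{eq:mean}, \eqref{eq:youla}, \eqref{eq:P}, causality and $\|\Gamma\|$. We may therefore assume $\lambda=1+i\omega$.

Let $\kappa(t)=e^{-\lambda t}$ for $t\ge0$. Then $\kappa*\kappa=te^{-\lambda t}$ and $\kappa*\kappa*\kappa=\frac12t^2e^{-\lambda t}$. Hence some complex vector function $\varphi_0$ of unit norm in $L^2(0,\infty)$ satisfies
\[
\Bigl|\int_0^\infty\rho\,(\kappa*\kappa*\kappa*\varphi_0)\,dt\Bigr|\ge\|\Gamma\|/14 .
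\]
Let $\varphi$ be the real or the imaginary part of $\kappa*\varphi_0$, so that $\|\varphi\|_2\le1$. For integers $j\ge0$, put
\begin{align*}
a_j&=\int_0^\infty\rho(j+t)(\kappa*\kappa*\varphi)(t)\,dt\\
&=\int_j^\infty(\kappa*\kappa)(s-j)\,(\Gamma\varphi)(s)\,ds .
\end{align*}
For one of the two choices of $\varphi$,
\begin{equation}\label{eq:a}
|a_0|\ge\|\Gamma\|/28,\qquad\sum_j|a_j|^2\le2\|\Gamma\|^2 .
\end{equation}
The second bound follows from the Cauchy--Schwarz inequality, because $te^{-t}$ has integral $1$ and its integer translates sum to at most $2$.

\emph{A bounded pulse train.} Let $\theta=10^{-6}$ and $t_k=t_0+k$. For $g\in\R^m$, set
\begin{equation}\label{eq:train}
\nu(t)=\theta\sum_{k=0}^{m-1}g_k\,\varphi(t-t_k),\qquad w=P\nu .
\end{equation}
Then $w=0$ for $t<0$ and $Mw=\nu$. Let $\mathcal G$ be the set of $g$ for which $|w(t)|\le1$ at all times. Below, $\mathsf h$ denotes differential entropy.

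\begin{lem}\label{lem:gauss}
Let $g$ be a standard Gaussian vector conditioned on $\mathcal G$. Then $\Ex(a^Tg)^2\le|a|^2$ for all $a\in\R^m$, and
\[
\mathsf h(g)\ge\tfrac m2\ln(2\pi e)-14\theta m .
\]
\end{lem}

\begin{proof}
Put $\psi=\kappa*P\varphi_0$. Then $\|\psi\|_2\le2$, and $\dot\psi+i\omega\psi=P\varphi_0-\psi$ has norm at most $4$. The signal $w$ is the real or the imaginary part of $W=\theta\sum_kg_k\psi(\cdot-t_k)$. Since $\frac d{dt}|W|^2=2\re W^*(\dot W+i\omega W)$,
\[
\sup_{[j,j+1]}|W|^2\le\int_j^{j+1}\bigl(2|W|^2+|\dot W+i\omega W|^2\bigr)dt .
\]
Let $\Pb$ be the unconditioned Gaussian law, and let $p_j$ be the probability that $|w|$ exceeds $1$ somewhere on $[j,j+1]$. Markov's inequality gives
\[
p_j\le\theta^2\sum_k\int_{j-t_k}^{j+1-t_k}\bigl(2|\psi|^2+|\dot\psi+i\omega\psi|^2\bigr)dt .
\]
Thus $p_j\le24\theta^2$ and $\sum_jp_j\le24\theta^2m$. The complementary events are closed, symmetric and convex. By (T2),
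\[
\Pb(\mathcal G)\ge\prod_j(1-p_j)\ge e^{-\epsilon_0m},\qquad\epsilon_0=48\theta^2 .
\]

Applying (T2) to $\mathcal G$ and a slab shows that conditioning makes $|a^Tg|$ stochastically smaller. This proves the first claim.

In particular, $s=\Ex|g|^2/m\le1$. The formula for the density of $g$ and the Gaussian maximum entropy bound give
\[
\tfrac m2\ln2\pi+\tfrac m2s-\epsilon_0m\le\mathsf h(g)\le\tfrac m2\ln(2\pi es).
\]
Hence $\frac12(1-s)^2\le s-1-\ln s\le2\epsilon_0$, so $1-s\le2\sqrt{\epsilon_0}$. The second claim follows from $\sqrt{\epsilon_0}+\epsilon_0\le14\theta$.
\end{proof}

\subsection{Information carried by the closed loop}
\label{sec:info}

Apply \eqref{eq:train} with $g$ as in Lemma \ref{lem:gauss}, and put $Z=\kappa*z$. By \eqref{eq:youla}, $N^*z=v+R\nu$. Up to time $t_k$, the signal $v$ depends only on $g_{<k}=(g_0,\dots,g_{k-1})$. Therefore
\begin{equation}\label{eq:key}
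(\kappa*N^*Z)(t_k)=F_k(g_{<k})+\theta\sum_{j=0}^{m-1-k}a_jg_{k+j}
\end{equation}
for some function $F_k$. The controller affects the right-hand side only through $F_k$.

As a functional of $Z$, the left-hand side of \eqref{eq:key} is given by a translate of one integrable kernel, whose $L^2$ norm is at most $\|\kappa\|_2<1$. The signal $Z$ is uniformly bounded. Discarding its values after time $L=2m$ thus causes an error $o(1)$ as $m\to\infty$, uniformly in $k<m$ and $g$.

Regard $L^2([0,L];\mathbb C^{n+2})$ as a real Hilbert space, and put $\tau=\theta\|\Gamma\|$. Multiply \eqref{eq:key} by $|a_0|/a_0$ and take real parts. This gives vectors $\ell_k$ of norm at most $1$ with
\begin{equation}\label{eq:real}
\langle\ell_k,Z\rangle=\tilde F_k(g_{<k})+\tau\sum_j\tilde a_jg_{k+j}+o(1).
\end{equation}
By \eqref{eq:a}, $\tilde a_0\ge1/28$ and $\sum_j\tilde a_j^2\le2$.

Let $\Pi$ be the orthogonal projection onto the span of the $\ell_k$. Let $\xi$ be an independent standard Gaussian vector in this span. We estimate from both sides the mutual information $I(g;O)$ between $g$ and the auxiliary observation
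\[
O=\Pi Z+\tau\xi .
\]

\emph{Lower estimate.} Predict $g_k$ from $O$ and $g_{<k}$ by
\[
\hat g_k=\frac{\langle\ell_k,O\rangle-\tilde F_k(g_{<k})}{84\,\tau}.
\]
By \eqref{eq:real}, the prediction error is a linear form in $(g,\xi)$, up to $o(1)$. Lemma \ref{lem:gauss} gives
\begin{align*}
\Ex(g_k-\hat g_k)^2&\le1-\frac{2\tilde a_0}{84}+\frac{3}{84^2}+o(1)\\
&\le1-\frac1{2352}+o(1).
\end{align*}
By the chain rule and the maximum entropy bound,
\begin{align*}
\mathsf h(g\mid O)&=\sum_k\mathsf h(g_k\mid O,g_{<k})\\
&\le\frac m2\ln(2\pi e)-\frac m{4704}+o(m).
\end{align*}
Together with Lemma \ref{lem:gauss}, this yields for large $m$
\begin{equation}\label{eq:Ilow}
I(g;O)\ge10^{-4}m .
\end{equation}

\emph{Upper estimate.} The demodulated signal $\tilde Z=e^{i\omega t}Z$ solves
\[
\dot{\tilde Z}=-\tilde Z+e^{i\omega t}z,\qquad\tilde Z(0)=0 .
\]
By \eqref{eq:mean}, each of its first two components has total variation at most $2\bar JL$ on $[0,L]$. Their real and imaginary parts are thus differences of monotone functions with values in $[0,2\bar JL]$, eight functions in all. The vector of the remaining components has norm at most $\bar J$, by the choice of $\varepsilon$.

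By (T3), for each $\eta>0$ there is a finite set $\mathcal N$ with
\[
\ln|\mathcal N|\le16K_*\bar JL/\eta
\]
such that every possible $Z$ lies within $(8\eta+\bar J)\sqrt L$ of $\mathcal N$.

Mutual information is at most the mean relative entropy of the conditional law of $O$ with respect to any fixed law. For that law take the uniform mixture of the Gaussians with covariance $\tau^2I$ centered at $\Pi Z'$, $Z'\in\mathcal N$. Keeping only the nearest term of the mixture gives
\begin{equation}\label{eq:Iup}
I(g;O)\le\frac{16K_*\bar JL}{\eta}+\frac{(8\eta+\bar J)^2L}{2\tau^2}.
\end{equation}

Put $q=\bar J/\tau$ and $\eta=\tau\sqrt q$. Then \eqref{eq:Ilow} and \eqref{eq:Iup} give
\[
10^{-4}\le32K_*\sqrt q+(8\sqrt q+q)^2 .
\]
So $q\ge q_0$ for an absolute constant $q_0>0$, that is, $\|\Gamma\|\le\bar J/(q_0\theta)$. By \eqref{eq:three} and Lemma \ref{lem:harm}, inequality \eqref{eq:main} holds with $K_0=20+1/(q_0\theta)$.

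\subsection{Relay realization of a linear law}
\label{sec:relay}

Define the three-level relay
\begin{equation}\label{eq:rel}
\rel_\beta(s)=-\tfrac U2\sign(s-\beta)-\tfrac U2\sign(s+\beta),
\end{equation}
with value $0$ at $|s|=\beta$. It is a sum of two relays, like the law in \cite{rpu}. The next lemma is a form of delta-sigma modulation, cf.\ \cite{sira}.

\begin{lem}\label{lem:relay}
Suppose that a stabilizing linear feedback has cost $J_0$ and that its control has worst-case peak below $U$. Then there are on--off controllers of amplitude $U$, switching only at multiples of $\Delta$, with cost at most $J_0+O(\Delta)$ as $\Delta\to0$.
\end{lem}

\begin{proof}
Let $u_0$ be the output of the linear controller, and put $s=\int_0^t(u-u_0)$. At each sampling instant set $u=\rel_{2U\Delta}(s)$ and hold this value. The loop is then the stable linear loop with the extra plant input $\dot s$. Integration by parts shows that $x$ and $u_0$ differ from their ideal values by $O(\sup|s|)$. For small $\Delta$, we thus have $|u_0|\le U$ as long as $|s|\le4U\Delta$.

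In that regime, $s$ keeps its sign during an on-period. Hence $\frac d{dt}|s|\le|u_0|-|u|$ in on- and off-periods alike. So $|s|$ does not grow during on-periods, and it stays at most $3U\Delta$ during off-periods. The regime therefore lasts forever. Integration gives $\int_0^T|u|\le\int_0^T|u_0|$, and the claim follows.
\end{proof}

A linear feedback with $H_\infty$ norm below $\gamma'$ satisfies $\int_0^T(u^2+\sigma^2)\le\gamma'^2dT$. Its cost is thus at most $\sqrt{2d}\,\gamma'$, and $\Jl\le\sqrt{2d}\,\gamma$ follows.

For small $\varepsilon$, this feedback also has norm below $\gamma'$ for the output \eqref{eq:z}. By the fact quoted before \eqref{eq:match}, we may take the closed loop strictly proper and of order at most $2n$. The integral of the norm of its impulse response is at most twice the sum of its Hankel singular values \cite[Ch.~4]{zdg}, hence at most $4n\gamma'$. So $|u|\le4n\sqrt d\,\gamma'$. Apply Lemma \ref{lem:relay} and let $\gamma'\downarrow\gamma$. This completes the proof of Theorem \ref{thm:hinf}.

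\section{Saving versus duty cycle}
\label{sec:4}

The second limit does not involve $d$ and has explicit constants. Let $\zeta$ be a standard normal variable.

\begin{thm}\label{thm:duty}
Assume (i) and $c=0$. Let an admissible controller satisfy $|u|\le U$ and $J=\delta U>0$. Define $t_\delta\ge0$ by $\Pb(|\zeta|>t_\delta)=\delta$. Then
\begin{equation}\label{eq:duty}
\frac{\Jl}{J}\le\min\Bigl\{\frac{e^{-t_\delta^2/2}}{\delta},\ 1+\sqrt{\pi\ln(1/\delta)}\Bigr\}.
\end{equation}
\end{thm}

\begin{proof}
We may assume $\Jl>0$. Fix $0<J_0<\Jl$. We claim that no $Q\succ0$ and $\alpha_0,\dots,\alpha_d>0$ satisfy
\begin{gather*}
AQ+QA^T-\alpha_0bb^T+\sum_{j\ge1}\alpha_j^{-1}E_jE_j^T\prec0,\\
\sum_{j\ge0}\alpha_j<2J_0 .
\end{gather*}
Otherwise $u=-\alpha_0b^TQ^{-1}x$ would be stabilizing, and completing squares would give
\[
\frac d{dt}x^TQ^{-1}x\le-\frac{u^2}{\alpha_0}+\sum_{j\ge1}\alpha_j\le-2|u|+\sum_{j\ge0}\alpha_j .
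\]
This feedback would have cost below $J_0$, which is impossible.

Both inequalities are convex in $(Q,\alpha)$. By separation, there are $\Sigma\succeq0$ and $\mu\ge0$, not both zero, such that
\begin{multline*}
\tr Q(A^T\Sigma+\Sigma A)+\alpha_0(\mu-b^T\Sigma b)\\
+\sum_{j\ge1}\bigl(\alpha_j^{-1}E_j^T\Sigma E_j+\mu\alpha_j\bigr)\ge2\mu J_0
\end{multline*}
for all $Q\succ0$ and $\alpha_j>0$. Hence $\Xi=A^T\Sigma+\Sigma A\succeq0$ and $b^T\Sigma b\le\mu$.

Suppose $\mu=0$. Then $\Sigma b=0$, so $A_F^T\Sigma+\Sigma A_F\succeq0$ for a Hurwitz matrix $A_F=A+bF$. This forces $\Sigma=0$, a contradiction. We may thus take $\mu=1$. Minimizing over $Q$ and $\alpha$ gives
\[
\sum_j\sqrt{E_j^T\Sigma E_j}\ge J_0,\qquad b^T\Sigma b\le1 .
\]

Let $B$ be a Brownian motion, and let $p(0)$ be an independent centered Gaussian vector with covariance $\Sigma$. The solution of
\[
dp=-A^Tp\,dt+\Xi^{1/2}dB
\]
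is stationary. Apply $w_j=\sign(E_j^Tp)$ to the given controller. The state is bounded and adapted, so
\[
\Ex\,p(T)^Tx(T)=\int_0^T\Ex\Bigl[(b^Tp)u+\sum_j|E_j^Tp|\Bigr]dt .
\]
The left-hand side is bounded in $T$, and the sum has mean at least $\sqrt{2/\pi}\,J_0$. For every $s\ge0$,
\[
|b^Tp||u|\le s|u|+U(|b^Tp|-s)_+ .
\]
Since $b^Tp$ has variance at most $1$, letting $T\to\infty$ gives
\begin{align*}
\sqrt{2/\pi}\,J_0&\le sJ+U\,\Ex(|\zeta|-s)_+\\
&=sU\bigl(\delta-\Pb(|\zeta|>s)\bigr)+\sqrt{2/\pi}\,Ue^{-s^2/2}.
\end{align*}
Let $J_0\uparrow\Jl$. The choices $s=t_\delta$ and $s=\sqrt{2\ln(1/\delta)}$ give \eqref{eq:duty}.
\end{proof}

Table \ref{tab:1} lists the first bound in \eqref{eq:duty}. For example, a controller with a worst-case duty cycle of $10\%$ saves at most a factor $2.59$ over linear state feedback, on any plant \eqref{eq:plant}.

\begin{table}[!h]
\centering
\caption{Upper bound on the saving factor, rounded up}
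\label{tab:1}
\begin{tabular}{|l|c|c|c|c|}
\hline
duty cycle $\delta$ & 0.5 & 0.1 & 0.01 & 0.001\\
\hline
bound on $\Jl/J$ & 1.60 & 2.59 & 3.63 & 4.46\\
\hline
\end{tabular}
\end{table}

\section{Examples}
\label{sec:5}

Throughout this section the state is measured and $c=0$.

\subsection{Double integrator}

Consider $\ddot q=u+\Phi w$, the plant of \cite{rpu}. A constant perturbation forces $J\ge\Phi$ for every admissible controller. For $k>\sqrt2$, the law $u=-q-k\dot q$ has $H_\infty$ gain at most $\Phi(1-2/k^2)^{-1/2}$ from $w$ to $u$. Hence $\Jl=\Phi$. In the long run, no nonlinear law saves worst-case fuel over linear feedback on this plant.

\subsection{Oscillators sharing one actuator}

The situation is different for
\begin{equation}\label{eq:osc}
\ddot q_j+16^jq_j=u+w_j,\qquad j=1,\dots,r .
\end{equation}
Here a relay can wait until the dominant modes are in phase, so that one pulse serves them together.

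\begin{thm}\label{thm:osc}
For the plant \eqref{eq:osc}, every admissible linear controller, even a time-varying one, has $J\ge\sqrt{r/12}$. For $U=3\cdot4^r$, a sampled relay of the form \eqref{eq:rel} is admissible and has $1/2\le J\le5/2$.
\end{thm}

\begin{proof}
With $x_j=\dot q_j+i4^jq_j$, the plant reads
\[
\dot x_j=i4^jx_j+u+w_j .
\]

\emph{Lower bounds.} Let $u_j$ be the response of an admissible controller to $w_j=\cos4^jt$, with the other perturbations zero. Since $x_j$ is bounded, the time mean of $u_je^{-i4^jt}$ tends to $-1/2$. So the mean of $|u_j|$ has lower limit at least $1/2$, and $J\ge1/2$.

A linear controller answers $w_j=\epsilon_j\cos4^jt$, $j=1,\dots,r$, with $u=\sum\epsilon_ju_j$. For independent random signs $\epsilon_j$, Khintchine's inequality gives
\[
\Ex|u|\ge\Bigl(\tfrac13\sum_ju_j^2\Bigr)^{1/2}\ge\frac1{\sqrt{3r}}\sum_j|u_j| .
\]
Averaging in time yields $J\ge\sqrt{r/12}$.

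\emph{The relay.} Put $V=(\sum_j|x_j|^{2r})^{1/(2r)}$ and, for $V>0$,
\[
p_j=|x_j|^{2r-2}x_j/V^{2r-1},\qquad s=\sum_j\re p_j .
\]
From $|x_j|\le V$ and H\"older's inequality,
\[
1\le\sum_j|p_j|\le r^{1/(2r)}<5/4 .
\]
Also $\dot V=su+\sum_jw_j\re p_j$, so $|\dot V|\le\frac54(U+1)$. The function $s$ is smooth off the origin and homogeneous of degree zero. Hence $\dot s$ is uniformly bounded on $\{V\ge1/2\}$.

At each sampling instant set $u=\rel_{0.6}(s)$ if $V\ge1$, and $u=0$ otherwise. Choose the sampling period $\Delta$ so small that, in a period starting with $V\ge1$, we have $V\ge1/2$ and $s$ changes by less than $0.05$. Then $su\le-|u|/2$, and almost everywhere
\begin{equation}\label{eq:V}
\dot V\le\tfrac54-\tfrac12|u| .
\end{equation}
Since $V(0)=0$, this gives $\int_0^T|u|\le5T/2$.

\emph{Boundedness.} Take any phases $\vartheta_j$. The condition $\cos(\vartheta_j+4^jt)\ge1/\sqrt2$ holds on a quarter of the circle $\R/2\pi\mathbb Z$. This set consists of arcs of length $2\pi/4^{j+1}$, which is a period of all conditions with a larger index. By downward induction on $j$, all $r$ conditions hold together on a fraction $4^{-r}$ of the circle. Along any nonzero free motion, therefore, $s\ge1/\sqrt2$ on at least this fraction of each period $2\pi$.

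On $[t-\Delta,t+2\pi]$, the true motion differs from the free motion through $x(t)$ by a uniformly bounded amount. If $V(t)$ exceeds a sufficiently large constant, then $V\ge1$ on this interval, and the values of $s$ along the two motions differ by less than $0.05$. Because $1/\sqrt2-0.1>0.6$, the relay is on for at least the fraction $4^{-r}$ of $[t,t+2\pi]$. By \eqref{eq:V},
\[
V(t+2\pi)-V(t)\le2\pi\bigl(\tfrac54-\tfrac32\bigr)<0 .
\]
As $\dot V\le5/4$ at all times, $V$ is uniformly bounded.
\end{proof}

\subsection{Proof of the square-root law}
\label{sec:end}

Theorem \ref{thm:hinf} gives $S(d,\delta)\le K_0\sqrt{2d}$, and Theorem \ref{thm:duty} gives $S(d,\delta)\le1+\sqrt{\pi\ln(1/\delta)}$. Together they prove the upper bound in Theorem \ref{thm:law}.

For $\delta\le1/24$, take the controllable plant \eqref{eq:osc} with
\[
r=\min\bigl\{d,\ \lfloor\log_4(1/(6\delta))\rfloor\bigr\}\ge1,
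\]
and add zero columns to $E$ if $r<d$. The relay of Theorem \ref{thm:osc} has duty cycle at least $4^{-r}/6\ge\delta$. So $S(d,\delta)\ge\sqrt{r/75}$, and $r$ is at least an absolute constant times $\min\{d,\ln(e/\delta)\}$.

For $\delta>1/24$ a constant lower bound suffices. Take $\dot x=u+w_1$ and a sampled two-level relay with $U=2$. It has duty cycle $1$ and $J=2$, while a constant perturbation gives $\Jl\ge1$. Hence $S(d,\delta)\ge1/2$. This proves Theorem \ref{thm:law}. \qed

\section{Conclusions}
\label{sec:6}

For stabilizable single-input linear plants with measured state, the largest long-run fuel saving of on--off control over linear feedback has order $\sqrt{\min\{d,\ln(e/\delta)\}}$. Well-timed off-phases can thus save an arbitrarily large factor, but only with many independent perturbations and an actuator that is almost always off. Plant order alone creates no such opportunity.

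For a fixed number of perturbation and noise channels and a sufficiently large actuator, an $H_\infty$ controller followed by a three-level modulator is optimal up to a constant. This holds also with an error weight, and with noisy measurements under pattern (ii).

The constants in Theorems \ref{thm:law} and \ref{thm:hinf} are far from practical size, so Theorem \ref{thm:duty} is the one to use for numerical estimates. The best value of $K_0$, and the corresponding law for several actuators, are not determined here.

\end{document}
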